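# On the decay of the steps of the EM iteration for integral equations of the first kind

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the EM (Richardson–Lucy) iteration for an integral equation of the first kind on $[0,1]^d$, with positive continuous kernel, right-hand side and starting function. Mülthei and Schorr proved that the $\chi^2$-distance $R_n$ between successive iterates tends to zero, and their linearization of the method suggests the order $n^{-2}$. We determine the worst-case exponent. If there is a non-negative continuous solution, then $R_n=o(n^{-3/2})$. If this solution is positive and is the only non-negative integrable one, and if the kernel has Gevrey order at most $1+1/d$, then $R_n=O(n^{-2+\varepsilon})$ for every $\varepsilon>0$. Our main result shows that both the exponent $3/2$ and the order $1+1/d$ are sharp. For every $s>1+1/d$ we construct an injective positive kernel and a positive solution, both of Gevrey order $s$, for which the iteration started from a constant satisfies $R_n=n^{-3/2-o(1)}$ along a subsequence.

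## 1. INTRODUCTION

The recovery of a density $f$ from an indirect measurement $g$ leads to the equation

$$Kf(x):=\int_\Omega k(x,y)f(y)\,dy=g(x),\qquad x\in\Omega:=[0,1]^d, \tag{1.1}$$

in which all functions are non-negative. A standard method for its solution is the iteration

$$f_{n+1}=f_nT(f_n),\qquad T(f)(y):=\frac1{a(y)}\int_\Omega\frac{k(x,y)g(x)}{Kf(x)}\,dx,\qquad a(y):=\int_\Omega k(x,y)\,dx . \tag{1.2}$$

In this form it is due to Kondor [2]. Its discrete forms are the method of Richardson [3] and Lucy [4] and the EM algorithm of Shepp and Vardi [5].

Mülthei and Schorr [1] began the convergence theory of (1.2), for $d=1$ and positive continuous $k$, $g$ and $f_0$. Their theorem 7 states that the log-likelihood converges and that

$$R_n:=\int f_n\,\bigl(1-T(f_n)\bigr)^2\,dy=\int\frac{(f_{n+1}-f_n)^2}{f_n}\,dy\;\longrightarrow\;0 . \tag{1.3}$$

Unlike the error, $R_n$ can be observed during a computation, and a $\chi^2$-comparison of successive iterates is used as a stopping test in unfolding [6]. The same is true of $\max T(f_n)-1$, which measures the violation of the Kuhn–Tucker conditions [7]. Theorem 6 of [1] shows that the derivative of the iteration at a positive solution is $I-L$, where $L$ is symmetrizable and has its spectrum in $[0,1]$. For the linearized method, the spectral theorem therefore gives squared steps of order $o(n^{-2})$, whatever the kernel. We ask how much of this holds for (1.2) itself.

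The available estimates rest on the entropy inequalities of Csiszár and Tusnády [8]; see Resmerita, Engl and Iusem [9], the survey [10, proposition 4.3] and, for measures, Pouchol and Verdier [11]. When a non-negative continuous solution exists, they give $R_n=o(n^{-1})$ and $\min_{j\le n}R_j=o(n^{-2})$. Bounds for the smallest of the first $n$ steps are also known for EM in exponential families [12] and for Bregman gradient methods [13]. Chizat [14] obtained rates for the objective under multiplicative updates of measures. We know of no earlier result which locates the exponent of $R_n$ itself between $1$ and $2$.

It turns out that the exponent depends on the smoothness of the kernel, and that it jumps inside the class of infinitely differentiable kernels. Section 2 collects the known inequalities. In section 3 we prove $R_n=o(n^{-3/2})$ when a non-negative continuous solution exists. In section 4 we obtain the exponent $2$ for kernels of Gevrey order $1+1/d$, when the solution is positive and unique. Sections 5 and 6 contain the main result, an example of any Gevrey order greater than $1+1/d$ in which the exponent is $3/2$. The exponent of $\|T(f_n)-1\|_\infty$ drops from $1$ to $1/2$ at the same order.

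## 2. THE ITERATIVE METHOD

Throughout, $k$, $g$ and $f_0$ are continuous and positive. We write

$$G(f):=fT(f),\qquad F_n:=Kf_n,\qquad T_n:=T(f_n),\qquad S_n:=\|T_n-1\|_\infty .$$

As in [1], let $\mathcal T$ be the set of continuous $f\ge0$, $f\ne0$, such that $T(f)\le1$, with equality wherever $f>0$. It contains every non-negative continuous solution of (1.1).

A function $u$ has *Gevrey order* $s\ge1$ if there is an $M$ with

$$\|\partial^\alpha u\|_\infty\le M^{|\alpha|+1}(\alpha!)^s\quad\text{for all multi-indices }\alpha . \tag{2.1}$$

Order $1$ means analyticity, and the classes grow with $s$. A Gevrey or Hölder condition on $k$ "in $y$" is understood to hold uniformly in $x$.

Let $\Gamma:=\int g$. Replacing $k$, $g$, $f_n$ by $k/a$, $g/\Gamma$, $af_n/\Gamma$ leaves $T_n$ unchanged and changes $R_n$ only within constant factors. It preserves Hölder and Gevrey conditions, since these classes are closed under division by a positive member. Also, $G(cf)=G(f)$. We may thus assume

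$$a=1,\qquad \int g=\int f_n=1\quad(n\ge0).$$

For every probability measure $\mu$, the functions $K\mu$ and $T(\mu)$ then lie between fixed positive constants. The letter $C$ denotes constants which do not depend on $n$.

The log-likelihood $\Lambda(\mu):=\int g\ln K\mu$ attains its maximum over the probability measures at some $\mu^*$, by weak compactness. Differentiation in the direction of a point mass gives $T^*:=T(\mu^*)\le1$. If $f^*\in\mathcal T$, we take $\mu^*=f^*dy$. This is allowed because $\int f^*=\int G(f^*)=1$ and $\Lambda(\mu)-\Lambda(f^*)\le\int T(f^*)\,d\mu-1\le0$. We set

$$F^*:=K\mu^*,\qquad E_n:=\Lambda(\mu^*)-\Lambda(f_n),\qquad \mathrm{KL}(u,v):=\int\Bigl(u\ln\frac uv-u+v\Bigr).$$

The following facts are essentially known [1, 8, 9].

**Lemma 1:**

i) $R_n\le C(E_n-E_{n+1})$.

ii) $\|F_n-F^*\|_2+\|T_n-T^*\|_\infty\le CE_n^{1/2}$.

iii) For every bounded probability density $f$ we have $\sum_{j<n}\bigl(\Lambda(f)-\Lambda(f_j)\bigr)\le \mathrm{KL}(G(f),f_0)$.

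**Proof:** i) Jensen's inequality gives $\ln(F_{n+1}/F_n)\ge K(f_n\ln T_n)/F_n$. Integrating against $g$, and using that $T_n$ is bounded, we find

$$E_n-E_{n+1}\ge\int f_n\,(T_n\ln T_n-T_n+1)\ge R_n/C .$$

ii) For $\rho:=F_n/F^*$ we have $\int g\rho=\int f_nT^*\le1$. Hence $E_n\ge\int g(\rho-1-\ln\rho)\ge\|F_n-F^*\|_2^2/C$. The bound for $T_n-T^*$ follows from (1.2).

iii) Put $F:=Kf$. For fixed $y$, the function $kg/(F\,T(f)(y))$ is a probability density in $x$. Therefore

$$\ln\frac{T_j}{T(f)}\ge\frac1{T(f)}\int\frac{kg}{F}\ln\frac F{F_j}\,dx .$$

Integrate against $G(f)$. Since $\int G(f)\ln T(f)\ge0$, this yields $\int G(f)\ln T_j\ge\Lambda(f)-\Lambda(f_j)$. The left-hand sides add up to $\mathrm{KL}(G(f),f_0)-\mathrm{KL}(G(f),f_n)$. ∎

In particular, $E_n$ is non-increasing. If $f^*\in\mathcal T$, then $G(f^*)=f^*$, so that

$$\sum_nE_n\le \mathrm{KL}(f^*,f_0)<\infty,\qquad E_n=o(1/n). \tag{2.2}$$

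## 3. AN UPPER BOUND FOR CONTINUOUS KERNELS

**Theorem 1:**

i) If there is an $f^*\in\mathcal T$, then $R_n=o(n^{-3/2})$ and $\|T_n-T(f^*)\|_\infty=o(n^{-1/2})$.

ii) If $k$ is Hölder continuous in $y$, then $R_n=O\bigl((\ln n/n)^{3/2}\bigr)$, whether or not (1.1) has a solution.

The proof uses a nonlinear counterpart of theorem 6 of [1], which limits the growth of $R_n$.

**Lemma 2:** $R_{n+1}\le\|T_n\|_\infty R_n$.

**Proof:** The operator

$$L_nh(y):=\int\frac{k(x,y)g(x)}{F_n(x)F_{n+1}(x)}\,K(f_nh)(x)\,dx$$

is symmetric on $L^2(f_n\,dy)$. The Cauchy–Schwarz inequality gives $(K(f_nh))^2\le F_{n+1}\,K(f_nh^2/T_n)$. Hence

$$0\le\langle L_nh,h\rangle=\int\frac{g\,(K(f_nh))^2}{F_nF_{n+1}}\le\int\frac g{F_n}K\Bigl(\frac{f_nh^2}{T_n}\Bigr)=\int f_nh^2,$$

and so $\|I-L_n\|\le1$. We have $L_n1=T_{n+1}$ and $L_nT_n=T_n$, whence

$$T_{n+1}-1=(I-L_n)(T_n-1).$$

Thus $\int f_n(T_{n+1}-1)^2\le R_n$. Finally, $f_{n+1}\le\|T_n\|_\infty f_n$. ∎

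**Proof of theorem 1:** Let $\nu:=\lfloor n/2\rfloor$ and $E:=E_\nu$. If $E=0$, then $R_n=0$. Otherwise put $p:=\min(n-\nu,\lfloor E^{-1/2}\rfloor)$. For $j\ge\nu$, lemma 1 gives $\|T_j\|_\infty\le1+CE^{1/2}$. By lemma 2, $R_n\le CR_j$ for $n-p\le j\le n$. Summing over these $j$ and using lemma 1(i), we obtain $(p+1)R_n\le CE$. Consequently,

$$R_n\le C\bigl(E_\nu/n+E_\nu^{3/2}\bigr). \tag{3.1}$$

Point (i) follows from (3.1), (2.2) and lemma 1(ii).

For point (ii) we smooth the maximizer, as in [14]. Let $\beta$ be the Hölder exponent. Divide $\Omega$ into equal cubes with side of order $n^{-1/\beta}$, and spread the mass of $\mu^*$ evenly within each cube. The resulting density $f$ satisfies $f\le Cn^{d/\beta}$ and $|Kf-F^*|\le C/n$. Lemma 1(iii) now gives $nE_n\le C\ln n$, and (3.1) completes the proof. ∎

## 4. KERNELS OF GEVREY ORDER 1 + 1/d

**Theorem 2:** Let $k$ have Gevrey order $1+1/d$ in $y$. Suppose that (1.1) has a positive continuous solution $f^*$ and no other non-negative solution in $L^1$. Then:

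i) $R_n=O(n^{-2+\varepsilon})$ and $S_n=O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

ii) If $R_n=O(n^{-2-\varepsilon})$ or $S_n=O(n^{-1-\varepsilon})$ for some $\varepsilon>0$, then $f^*/f_0$ is infinitely differentiable.

The difficulty is that $R_n$ says little about $T_n$ where $f_n$ is small. We bridge this set with an inequality of Remez type. The reduction to a ray in its proof is the device of Brudnyi and Ganzburg [15].

**Lemma 3:** Let $u$ satisfy (2.1) on $\Omega$ with $s=1+1/d$. Let $0<\eta\le1$, and let $Z\subset\Omega$ have measure at most $\eta^d/4$. Then, for every integer $r\ge1$,

$$\|u\|_\infty\le C_0^r\,\eta^{-d/2}\|u\|_{L^2(\Omega\setminus Z)}+M\bigl(C_0M\eta\,r^{1/d}\bigr)^r,$$

where $C_0\ge2$ depends only on $d$.

**Proof:** Enclose a given $y\in\Omega$ in a cube of side $\eta$ contained in $\Omega$. By Chebyshev's inequality, the bound $|u|\le2\eta^{-d/2}\|u\|_{L^2(\Omega\setminus Z)}$ holds on a closed subset $Y$ of this cube with $|Y|\ge\eta^d/2$. Polar coordinates show that some ray $y+tv$, $|v|=1$, meets $Y$ in a set of length at least $c\eta$, where $c=c(d)>0$. We can therefore choose $0\le t_1<\dots<t_r\le\sqrt d\,\eta$ with $y+t_iv\in Y$ and $t_{i+1}-t_i\ge c\eta/r$.

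Interpolate $t\mapsto u(y+tv)$ at these nodes and evaluate at $t=0$. The absolute values of the Lagrange polynomials add up to at most

$$\sum_{i=1}^r\frac{(\sqrt d\,r/c)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(2\sqrt d\,r/c)^{r-1}}{(r-1)!}\le C(d)^r .$$

The remainder is at most $M(dM)^r(r!)^{1/d}(\sqrt d\,\eta)^r$. Since $r!\le r^r$, the lemma follows. ∎

**Proof of theorem 2:** We first show that $\mathrm{KL}(f^*,f_n)\to0$, by a Cauchy argument modelled on the one for the Landweber method [16]. Here $F^*=g$. For $p>n$, lemma 1(ii) gives

$$\mathrm{KL}(f_p,f_n)\le\sum_{j=n}^{p-1}\int f_p(T_j-1)=\sum_{j=n}^{p-1}\int\frac{(F_p-F_j)(g-F_j)}{F_j}\le C\sum_{j\ge n}E_j .$$

By (2.2) and Pinsker's inequality, $(f_n)$ converges in $L^1$. Its limit solves (1.1) and therefore equals $f^*$. Fatou's lemma gives $\mathrm{KL}(f^*,f_n)\le C\sum_{j\ge n}E_j\to0$.

Fix $\varepsilon\in(0,1)$ and put $Z_n:=\{f_n<n^{-\varepsilon}\}$. On $Z_n$ the non-negative integrand of $\mathrm{KL}(f^*,f_n)$ is at least $(\ln n)/C$ for large $n$. Hence $|Z_n|=o(1/\ln n)$. The functions $T_n-1$ satisfy (2.1) with a common $M$. We apply lemma 3 to them, with

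$$\eta^d=4|Z_n|+(\ln n)^{-2},\qquad r=\lceil\varepsilon\ln n/(4\ln C_0)\rceil .$$

The first term in the lemma is at most $C_0n^{3\varepsilon/4}(\ln n)R_n^{1/2}$. Since $\eta r^{1/d}\to0$, the second term decays faster than any power of $n$. Thus

$$S_n\le n^\varepsilon R_n^{1/2}+n^{-2}\quad\text{for large }n. \tag{4.1}$$

i) Suppose that $n$ is large and $R_n>n^{-2+2\varepsilon}$. Put $\lambda:=2n^\varepsilon R_n^{1/2}$ and $p:=\lfloor1/(2\lambda)\rfloor\le n/4$. For $n-p\le j<n$, either $R_j\ge R_n$, or (4.1) gives $S_j\le\lambda$. In the latter case $R_j\ge R_{j+1}/(1+\lambda)$ by lemma 2. Backward induction yields

$$R_j\ge(1+\lambda)^{-(n-j)}R_n\ge R_n/2\qquad(n-p\le j\le n).$$

By lemma 1(i) and (2.2),

$$\frac{R_n^{1/2}}{8n^\varepsilon}\le(p+1)\frac{R_n}2\le CE_{n-p}=o(1/n).$$

This contradicts the supposition. Hence $R_n\le n^{-2+2\varepsilon}$ for large $n$, and (4.1) gives the bound for $S_n$.

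ii) Since $R_n\le S_n^2$, and since (4.1) holds for arbitrarily small $\varepsilon$, either hypothesis implies $\|\ln T_n\|_\infty=O(n^{-1-\varepsilon'})$ for some $\varepsilon'>0$. The sequence $\ln T_n$ is bounded in every $C^p(\Omega)$. The interpolation inequality $\|u\|_{C^r}\le C\|u\|_\infty^{1-r/p}\|u\|_{C^p}^{r/p}$, with $p$ large, shows that $\sum_n\ln T_n$ converges in every $C^r(\Omega)$. Its sum is $\ln(f^*/f_0)$. ∎

## 5. A MODEL RECURSION

From now on we fix $s>1+1/d$ and $\varepsilon>0$ with $1+1/d+2\varepsilon<s$. By a *bump* we mean a compactly supported function of Gevrey order $1+\varepsilon$. Cut-off functions of this kind exist [17, chapter 1]. We set

$$\|u\|_*:=\sup_\alpha\|\partial^\alpha u\|_\infty/(\alpha!)^s .$$

Leibniz's rule gives $\|uv\|_*\le C\|u\|_*\|v\|_*$, because $\sum_i\binom ri^{1-s}$ is bounded in $r$. From $\lambda^r/(r!)^p\le\exp(p\lambda^{1/p})$ we obtain, for $\lambda\ge1$,

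$$\begin{aligned}\ln\|\chi(\lambda\,\cdot)\|_*&\le C\lambda^{1/(s-1-\varepsilon)}&&\text{for a fixed bump }\chi,\\ \ln\|u\|_*&\le C\lambda^{1/s}&&\text{if }\|\partial^\alpha u\|_\infty\le\lambda^{|\alpha|}\text{ for all }\alpha.\end{aligned} \tag{5.1}$$

The next lemma produces one large step at a late time for a simplified recursion. In section 6 we reduce (1.2) to this recursion.

**Lemma 4:** Let $Q\subset\Omega$ be an open box and let $q$ be sufficiently large. For all sufficiently large $m$ there are an integer $N$ and smooth functions $b,\psi_0,\dots,\psi_m$, with compact support in $Q$, which have the following properties.

i) $\int b=0$, and $\int\psi_j(1+b)=0$ for all $j$. As $m\to\infty$, we have $\|b\|_*\to0$ and $\max_j\|\psi_j\|_*\le e^{-m+o(m)}$.

ii) For arbitrary numbers $\gamma_{j,n}\in[1/2,2]$, define on $Q$

$$u_0=1,\qquad u_{n+1}=u_n(1+\xi_n),\qquad \xi_n:=\sum_j\gamma_{j,n}r_{j,n}\psi_j,\qquad r_{j,n}:=-\int\psi_ju_n . \tag{5.2}$$

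Then there are an index $n$ with $q^{2m}\le n\le N$ and a set $Y\subset Q$ such that

$$\int_Yu_n\ge\delta\quad\text{and}\quad\xi_n\ge\delta\ \text{ on }Y,\qquad\text{where }\delta:=(e^{10}q)^{-m}.$$

**Remark:** The mechanism is as follows. The function $\psi_0$ quickly empties a small cube, which contains $m$ cells. A very weak residual then refills the first cell, and this takes more than $q^{2m}$ steps. Each filled cell sets off the refilling of the next one, at a rate which is larger by a factor of order $q$. Chains of coupled coordinates are familiar from lower bounds in optimization [18]. Here the chain turns a slow motion into a fast one without requiring large derivatives.

**Proof:** Integrals extend over $Q$. Constants in $O(\cdot)$ do not depend on $q$, $m$, the indices or the $\gamma_{j,n}$. We first take $q$ large and then $m$ large. The symbol $o(\cdot)$ refers to $m\to\infty$ and is uniform in the indices and the $\gamma_{j,n}$. We usually omit the index $n$. A superscript $+$ denotes the value at time $n+1$, and $\Delta v:=v^+-v$.

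*Step 1: the functions.* We use a product of a classical kind [17, section 1.3],

$$\varphi(t):=\prod_{l=1}^{4m}\Bigl(\frac{\sin(2q^4t/l)}{2q^4t/l}\Bigr)^2 .$$

Clearly $0\le\varphi\le\varphi(0)=1$. The function $\varphi$ is the Fourier transform of a probability measure on $[-\tau,\tau]$, where $\tau:=4q^4(1+\ln4m)$. Hence $|\varphi^{(r)}|\le\tau^r$. If $1/2\le|t|\le4m$, each of the first $\lceil|t|\rceil$ factors is at most $q^{-8}$, so that $\varphi(t)\le q^{-8|t|}$.

Fix a bump $\chi$ with $0\le\chi\le1$ which is even in the first variable, equals $1$ on $[-2,2]^d$, and vanishes outside $[-3,3]^d$. Let $y^0$ be the centre of $Q$, and put

$$\ell:=m^{-1/d-\varepsilon},\qquad H:=y^0+[-3\ell,3\ell]^d,\qquad t:=m(y_1-y_1^0)/\ell,$$

$$\Phi_j(y):=\chi\Bigl(\frac{y-y^0}\ell\Bigr)\bigl(\varphi(t-j)-\varphi(t+j)\bigr),\qquad C_j:=\{\Phi_j\ge1/2\}\qquad(1\le j\le m).$$

These functions are supported in $H$, are bounded by $1$, and have integral zero by symmetry. For $y\in H$ let $i$ be an integer nearest to $|t|$. For $j\ne i$ we have $|t\pm j|\ge|i-j|/2$, and therefore

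$$|\Phi_j(y)|\le q^{-4|i-j|}\qquad(1\le j\le m,\ j\neq i). \tag{5.3}$$

In particular, $i=j$ on $C_j$, and the cells $C_j$ are disjoint. Since $|\varphi'|\le\tau$, each set $\{\Phi_j\ge0.99\}$ has measure at least $e^{-o(m)}$.

Next fix bumps $B\ge0$ and $W$ with disjoint supports in $Q\setminus\{y^0\}$, such that $\int B=1$, $\int W=0$ and $\int W^2=1$. Put

$$\Theta(y):=\chi\Bigl(\frac{y-y^0}{2\ell}\Bigr),\qquad\theta:=\int\Theta,\qquad D_0:=m^{1+\varepsilon/2},\qquad\omega:=(\theta D_0)^{1/2}.$$

The number $\theta$ is a constant multiple of $m^{-1-d\varepsilon}$, so $\omega\to0$. For large $m$ the supports of $\Theta$, $B$ and $W$ are disjoint. We define

$$b:=-2\omega W,\qquad V:=\Theta+\theta(B+W/\omega),\qquad\Phi_0:=2B+W/\omega .$$

On $H$ we have $V=1$ and $\Phi_0=b=0$. Finally, with $\kappa:=1/20$, let

$$A_0:=e^{-3m}q^{-m},\qquad A_j:=e^{-2m}q^{j-m}\quad(1\le j\le m),$$

$$\psi_0:=e^{-m}V,\qquad\psi_j:=A_j\Phi_j-\kappa A_{j-1}\Phi_{j-1}\quad(1\le j\le m).$$

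Each of $V,\Phi_0,\dots,\Phi_m$ is orthogonal to $1+b$. Each has $\|\cdot\|_*$-norm at most $e^{o(m)}$. This follows from (5.1), with $\lambda$ of order $1/\ell$ for the cut-offs and $\lambda=\tau m/\ell$ for $\varphi$, because $1/d+\varepsilon<s-1-\varepsilon$ and $1+1/d+\varepsilon<s$. Point (i) is proved.

*Step 2: an exponential representation.* We have $\sigma:=\sum_j\|\psi_j\|_\infty^2=O(e^{-2m})$. If $u_n>0$ and $\int u_n\le1$, then $|\xi_n|\le2\sigma$ and $\int u_{n+1}=\int u_n-\sum_j\gamma_jr_j^2$. Induction and the Cauchy–Schwarz inequality give

$$u_n>0,\qquad\int u_n\le1,\qquad\sum_{n,j}\gamma_{j,n}r_{j,n}^2\le1,\qquad\sum_n\|\xi_n\|_\infty^2\le2\sigma . \tag{5.4}$$

Write $\xi_n=-\Delta v\,V+\sum_{j=0}^m\Delta z_j\,\Phi_j$, where $v$ and the $z_j$ start at $0$ and

$$\Delta v=\gamma_0e^{-2m}\int Vu_n,\qquad\Delta z_0=-\kappa A_0\gamma_1r_1,\qquad\Delta z_j=A_j(\gamma_jr_j-\kappa\gamma_{j+1}r_{j+1})\quad(j\ge1).$$

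The term containing $r_{m+1}$ is read as zero. By (5.4), $\sum_n(\Delta v)^2\le2e^{-2m}$ and

$$\ln u_n=-vV+\sum_{j=0}^mz_j\Phi_j+O(e^{-2m}). \tag{5.5}$$

The sum $\sum_{j=0}^m\kappa^j\Delta z_j/A_j$ telescopes to zero. Hence

$$|z_0|\le e^{-m}\max_{j\ge1}|z_j| . \tag{5.6}$$

*Step 3: emptying the cube.* Let $h(v):=\int Ve^{-vV}$. For $0\le v\le3D_0$ we have $vV=O(\omega)$ outside the support of $\Theta$, and therefore $\theta/(2D_0)\le-h'(v)\le2$. If also $v\ge D_0/2$, then $\int\Theta e^{-v\Theta}\le|\operatorname{supp}\Theta|/v=o(\theta)$. Expanding the exponential on the supports of $B$ and $W$, we get

$$h(v)=\theta\bigl(1-v/D_0+o(1)\bigr).$$

Thus $h$ has a zero $D=(1+o(1))D_0$. Note that $D/m\to\infty$.

Call a step *regular* if $0\le v\le2D$ and $|\int Vu_n-h(v)|\le e^{-m/2}$. For a regular step the mean value theorem gives

$$|v^+-D|\le(1-\lambda)|v-D|+\frac\lambda{2m},\qquad e^{-2m-o(m)}\le\lambda\le1, \tag{5.7}$$

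where $\lambda=\gamma_0e^{-2m}|h'|$ at an intermediate point.

Put $n_0:=\lceil e^{3m}\rceil$. The trivial bound $|r_j|\le\|\psi_j\|_\infty$ gives $\Delta z_j=O(e^{-4m})$ at all times, so $z_j=O(e^{-m})$ for $n\le n_0$. By (5.5), (5.7) and induction, all steps before $n_0$ are regular. At time $n_0$ we therefore have $|v-D|\le1/m$.

Whenever $|v-D|\le1/m$ and all $|z_j|\le1.2D$, relations (5.3) and (5.5) give

$$|\ln u_n+D-z_i\Phi_i|\le D/100\quad\text{on }H. \tag{5.8}$$

Here $i=i(y)$ is as in (5.3), and the term $z_i\Phi_i$ is omitted if $i\notin\{1,\dots,m\}$.

*Step 4: the stages.* For $n\ge n_0$ and $1\le j\le m$ we define

$$P_0:=A_0\prod_{l=n_0}^{n-1}(1-\Delta v_l),\qquad P_j:=A_j\int_{C_j}\Phi_ju_n,$$

$$p_j:=\kappa P_{j-1},\qquad w_j:=P_j/p_j,\qquad\rho_j:=A_jp_j .$$

The ratio $w_j$ measures how far cell $j$ has been filled, and $\rho_j$ will be its rate of filling. The *stage* $J$ equals $1$ at time $n_0$. We put $J^+=J+1$ if $w_J^+\ge1/2$, and $J^+=J$ otherwise. We claim that, as long as $J\le m$:

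(a) $|v-D|\le1/m$;

(b) $1/4\le w_j\le4$ for $j<J$, and $w_J<1/2$;

(c) $-D/10\le z_j\le1.1D$ for $1\le j\le J$, and $|z_j|\le D/10$ for $j>J$.

By (a) and the bound for $\sum(\Delta v)^2$, we have $P_0=(1+o(1))A_0$. The inequalities $w_j\ge1/4$ for $j<J$ then imply

$$p_j\ge80^{-m}A_0\qquad(1\le j\le J). \tag{5.9}$$

Since $D/m\to\infty$, it follows that $e^{-D/3}=o(q^{-3m}p_j)$ for these $j$. On the other hand, (5.8) shows that

$$z_j\le D/10\quad\text{implies}\quad P_j\le e^{-D/3}. \tag{5.10}$$

In particular, $w_1=o(1)$ at time $n_0$, so the claim holds at that time. We now assume it from $n_0$ up to $n$.

*Step 5: the increments.* By (c) and (5.8), $u_n\le e^{-D/3}$ on $H\setminus(C_1\cup\dots\cup C_J)$, since $z_i\Phi_i\le0.55D$ there. By (b), $P_j\le5^{-j}P_0$ for $j\le J$. As $\int_{C_j}u_n\le2P_j/A_j$, we obtain $\int_Hu_n=O(e^{-m})$. Outside $H$, (5.5) and (5.6) give

$$u_n=e^{-vV}\bigl(1+O(e^{-m}D/\omega)\bigr).$$

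The step is therefore regular, and (5.7) proves (a) at time $n+1$. The same formula yields $\int\Phi_0u_n=2-v/D_0+o(1)=1+o(1)$.

Put $\hat P_j:=A_j\int\Phi_ju_n$, so that $r_j=\kappa\hat P_{j-1}-\hat P_j$ for $j\ge1$. We have just seen that $\hat P_0=(1+o(1))P_0$. For $j\ge1$, (5.3) gives

$$|\hat P_j-P_j|\le2\sum_{1\le i\le J,\ i\ne j}q^{-3|i-j|}P_i+e^{-D/3}. \tag{5.11}$$

Let $1\le j\le J$. By (b), $P_i\le80^{|i-j|+1}p_j$ for all $i\le J$. Hence $\hat P_i=P_i+O(q^{-3})p_j$ when $|i-j|\le1$. It follows that

$$r_j=\bigl(1-w_j+O(q^{-3})\bigr)p_j,\qquad|r_{j+1}|\le\bigl(12\kappa+O(q^{-3})\bigr)p_j .$$

In the second estimate we used $|\kappa P_j-P_{j+1}|\le3\kappa P_j$ if $j<J$, and (5.10) if $j=J<m$. Since $24\kappa^2=0.06$, we obtain

$$\Delta z_j=\rho_j\bigl(\gamma_j(1-w_j)+\beta_j\bigr),\qquad|\beta_j|\le1/10\qquad(1\le j\le J). \tag{5.12}$$

For the later cells, (5.10) and (5.11) give $\hat P_{J+i}=O(q^{-3i})p_J$ for $i\ge1$, while $\hat P_J=(w_J+O(q^{-3}))p_J$. Thus

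$$\Delta z_{J+1}=O(qw_J+q^{-2})\,\rho_J,\qquad\Delta z_{J+i}=O(q^{3-2i})\,\rho_J\quad(i\ge2). \tag{5.13}$$

For $2\le j\le J$ we have $\rho_j/\rho_{j-1}=q\kappa w_{j-1}\in[q/80,\,q/5]$. Together with (5.12) and (5.13), this shows that $\Delta z_i=O(q^{|i-j|})\rho_j$ for $1\le i\le m$ and $1\le j\le J$. By (5.3),

$$\zeta:=\sum_{i=1}^m\Delta z_i\,\Phi_i=\Delta z_j\,\Phi_j+O(q^{-3})\rho_j\quad\text{on }C_j\qquad(j\le J). \tag{5.14}$$

On $H$ we have $\xi_n=\zeta-\Delta v$. Let $\zeta_j$ be the mean of $\zeta$ over $C_j$ with weight $\Phi_ju_n$, and put $\zeta_0:=0$. Then $P_j^+=P_j(1-\Delta v+\zeta_j)$ for all $j\ge0$. For $1\le j\le J$ we have $\zeta_{j-1}=O(\rho_j/q)$, and both $\Delta v$ and $\rho_j$ are $o(1)$. Therefore

$$\frac{w_j^+}{w_j}-1=\frac{\zeta_j-\zeta_{j-1}}{1-\Delta v+\zeta_{j-1}}=\rho_j\Bigl(c_j\bigl(\gamma_j(1-w_j)+\beta_j\bigr)+O(1/q)\Bigr), \tag{5.15}$$

where $c_j\in[1/2,1]$ is the corresponding mean of $\Phi_j$.

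*Step 6: completion of the induction.* The right-hand side of (5.15) is always $o(1)$. It is at least $\rho_j/20$ if $w_j\le1/2$, and it is negative if $w_j\ge2$. Thus $w_j^+\in[1/4,4]$ for $j<J$, and $w_J^+<1$. Moreover, by (5.12) and (5.15),

$$\Delta z_J\ge\rho_J/10,\qquad\Delta w_J\ge w_J\rho_J/20 .$$

For any stage $I\le J$, add these inequalities over its steps up to and including time $n$. In view of (b) and (c), this gives

$$\sum\rho_I\le13D,\qquad\sum w_I\rho_I\le20 . \tag{5.16}$$

Let $j>J$. Summing (5.13) over all stages so far, and using (5.16), we find

$$|z_j^+|=O(q+D/q)\le D/10 .$$

All $|z_j^+|$ are at most $1.2D$, so (5.8) and (5.10) hold at time $n+1$. If some $z_j^+$ exceeded $1.1D$, then (5.8) would give $u_{n+1}\ge e^{D/20}$ on $\{\Phi_j\ge0.99\}$. This contradicts $\int u_{n+1}\le1$. Also, $z_J^+\ge z_J\ge-D/10$.

Finally, $w_j^+\ge1/4$ for all $j<J^+$, so (5.9) holds at time $n+1$ for $j\le\min(J^+,m)$. For such $j$, (5.10) shows that $z_j^+\le D/10$ implies $w_j^+=o(1)$. Hence

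$$z_j^+>D/10\quad\text{for }1\le j<J^+, \tag{5.17}$$

and $w_{J+1}^+<1/2$ if $J^+=J+1\le m$. This proves (b) and (c) at time $n+1$.

*Step 7: the large step.* By (5.9), $\rho_J\ge80^{-m}A_0A_1$ at every step. By (5.16), all $m$ stages are thus completed before a time $N$ which does not depend on the $\gamma_{j,n}$. By (5.17), $z_1$ rises during the first stage from $o(1)$ to more than $D/10$. Its increments are $O(A_0A_1)\le q^{-2m}$. The first stage therefore has more than $q^{2m}$ steps.

Let $n$ be the last time of stage $m$. Then $q^{2m}\le n\le N$. Since $w_m^+\ge1/2$, we have $w_m\ge1/4$. From (5.9) and $\ln80<4.5$ we obtain

$$\rho_m\ge(80e^5q)^{-m}\ge e^{m/2}\delta,\qquad\int_{C_m}u_n\ge\frac{p_m}{4A_m}\ge\rho_m .$$

By (5.12) and (5.14), $\zeta\ge\rho_m/20$ on $C_m$. If $\Delta v\le\rho_m/40$, we may therefore take $Y=C_m$.

Otherwise take $Y=\{W\le-c\}$, where $c>0$ is fixed so that $|Y|>0$. On this set

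$$u_n=1+o(1),\qquad\xi_n=(\theta\,\Delta v-\Delta z_0)\,|W|/\omega .$$

Here $\theta\,\Delta v\ge e^{m/2-o(m)}\delta$, whereas $\Delta z_0=O(A_0^2)=O(\delta)$ for $q\ge e^4$. Hence both required inequalities hold for this $Y$. ∎

## 6. THE LOWER BOUND

**Theorem 3:** Let $s>1+1/d$. There are functions $k$ on $\Omega\times\Omega$ and $f^*$ on $\Omega$, both of Gevrey order $s$ and with values in $[0.9,1.1]$, such that:

i) $\int k(x,y)\,dx=1$, $Kf^*=1$, and $K$ is injective on $L^1(\Omega)$.

ii) For $g=1$ and $f_0=1$ there is a sequence of indices $n\to\infty$ along which

$$R_n=n^{-3/2-o(1)},\qquad\max T_n-1=n^{-1/2-o(1)} .$$

**Proof:** We use one copy of lemma 4 in each of the boxes

$$Q_l:=(1-2^{1-l},\,1-2^{-l})\times(0,1)^{d-1},\qquad l\ge1 .$$

To obtain injectivity, we also fix bumps $\eta_0,\eta_1,\dots$ as follows. The function $\eta_0\ge0$ is non-zero and supported in $Q_1$. For $l\ge1$, $\eta_l$ is supported in the closure of $Q_1\cup\dots\cup Q_l$. No non-zero function in $L^1(\Omega)$ is orthogonal to all $\eta_l$. Such a sequence is obtained by enumerating those rational translates and dilates of a non-negative bump which are supported in $(0,1)^d$, inserting zero functions where necessary.

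*Choice of the kernel.* For $l=1,2,\dots$ we make the following choices in turn.

Apply lemma 4 to $Q_l$ with a sufficiently large $q_l\ge l$ and a large $m=m_l$. This gives $b_l$, $\psi_{l,0},\dots,\psi_{l,m}$, $N_l$ and $\delta_l$. Choose functions $X_{l,0},\dots,X_{l,m+1}$ with disjoint supports in $Q_l$, with integral $0$ and with $L^2$-norm $1$. We take rescaled copies of a fixed bump, in cubes with side of order $m^{-1/d}$. Then $\|X_{l,j}\|_*\le e^{o(m)}$ by (5.1). We fix $m$ so large that

$$\|b_l\|_*\le2^{-l}/10,\qquad\sum_{j=0}^m\|X_{l,j}\|_*\|\psi_{l,j}\|_*\le2^{-l}/20 .$$

The right-hand side of (5.2) is Lipschitz continuous on bounded subsets of $L^\infty(Q_l)$, uniformly in the $\gamma_{j,n}$, and only the times up to $N_l$ matter. Hence there is an $\varepsilon_l>0$ with the following property. If arbitrary functions of supremum norm at most $\varepsilon_l$ are added to the $\xi_n$, then lemma 4(ii) remains true with $\delta_l/2$ in place of $\delta_l$.

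Now put $\psi_{l,m+1}:=c_l(\eta_l-c_l'\eta_0)$, where $c_l'$ makes this function orthogonal to $1+b_1+\dots+b_l$. We take $c_l>0$ so small that

$$\|X_{l,m+1}\|_*\|\psi_{l,m+1}\|_*\le2^{-l}/20,\qquad2\|\psi_{l,m+1}\|_\infty^2\le2^{-l}\min(\varepsilon_1,\dots,\varepsilon_l). \tag{6.1}$$

With $i$ running through all pairs $(l,j)$, we define

$$k(x,y):=1+\sum_iX_i(x)\psi_i(y),\qquad f^*:=1+\sum_lb_l .$$

Our choices give the stated bounds and the Gevrey order $s$. We have $\int k\,dx=1$. Since $\int f^*=1$ and $\int\psi_if^*=0$ for all $i$, we also have $Kf^*=1$.

Suppose that $Kf=0$. The functions $1$ and $X_i$ are orthonormal, so $\int f=0$ and $\int\psi_if=0$ for all $i$. Choose $c$ such that $f-cf^*$ is orthogonal to $\eta_0$. This function is then orthogonal to every $\eta_l$, and hence vanishes. From $\int f=0$ we get $c=0$. This proves point (i).

*Reduction to the model recursion.* Put $\mu_i:=\int\psi_if_n$. Then $F_n=1+\sum_i\mu_iX_i$, and $0.9\le F_n\le1.1$. Because the $X_i$ have disjoint supports and integral zero,

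$$\int\frac{X_i}{F_n}=-\int\frac{X_i(F_n-1)}{F_n}=-\mu_i\int\frac{X_i^2}{F_n}.$$

Consequently,

$$T_n=t_n-\sum_i\mu_i\Bigl(\int\frac{X_i^2}{F_n}\Bigr)\psi_i,\qquad t_n:=\int\frac1{F_n}=1+\int\frac{(F_n-1)^2}{F_n}.$$

Since $E_n=\int(F_n-1-\ln F_n)$, we have $1\le t_n\le1+3E_n$. By (2.2), $\sum E_n\le\mathrm{KL}(f^*,1)\le0.01$. The products $\Pi_n:=t_0\cdots t_{n-1}$ therefore lie in $[1,e^{0.03}]$. The functions $u_n:=f_n/\Pi_n$ satisfy (5.2) on $\Omega$ exactly, with the sum taken over all $i$ and with

$$\gamma_{i,n}=\frac{\Pi_n}{t_n}\int\frac{X_i^2}{F_n}\in[1/2,2].$$

On $Q_l$, the only terms besides those of lemma 4 come from the additional functions $\psi_{l',m_{l'}+1}$ with $l'\ge l$. By (6.1) and $\int u_n\le1$, their sum is at most $\varepsilon_l$ in absolute value. Hence there are $n_l\ge q_l^{2m_l}$ and $Y\subset Q_l$ such that $\int_Yu_{n_l}\ge\delta_l/2$ and $\xi_{n_l}\ge\delta_l/2$ on $Y$. As $f_n\ge u_n$ and $T_n=t_n(1+\xi_n)$, we obtain

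$$\max T_{n_l}-1\ge\delta_l/2,\qquad R_{n_l}\ge\delta_l^3/8 .$$

Finally, $\delta_l\ge n_l^{-1/2-5/\ln q_l}$ and $q_l\to\infty$. This gives the lower bounds in point (ii). The upper bounds follow from theorem 1. ∎

**Corollary:** For $s\ge1$, consider all problems (1.1) which have a positive kernel of Gevrey order $s$ and a positive continuous solution that is the only non-negative solution in $L^1$. Admit all positive continuous starting functions. The supremum of the exponents $\gamma$ such that $R_n=O(n^{-\gamma})$ in every such case equals

$$2\quad\text{if }s\le1+1/d,\qquad\qquad 3/2\quad\text{if }s>1+1/d .$$

For $\|T(f_n)-1\|_\infty$ the corresponding values are $1$ and $1/2$.

**Proof:** For $s>1+1/d$, combine theorems 1 and 3. For $s\le1+1/d$, use theorem 2. Its point (ii) applies, for instance, to the injective analytic kernel $e^{x\cdot y}$, with $f_0=1$ and a positive continuous solution which is not differentiable. ∎

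**Remarks:**

i) The restriction to a subsequence in theorem 3 cannot be removed, because lemma 1(i) and (2.2) give $\min_{n/2\le j\le n}R_j=o(n^{-2})$. In the example, for infinitely many $n$, the quantity (1.3) therefore grows by a factor of at least $n^{1/2-o(1)}$ between some index in $[n/2,n]$ and the index $n$. In the linearized method the steps, measured in the norm which makes $L$ symmetric, never grow.

ii) The kernel in theorem 3 is constructed for the purpose. We do not know whether the exponent $3/2$ is attained by a smooth convolution kernel.
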